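# Polynomial-Time Reachability in Every Dimension for LTI Systems with Two-Level Lattice Neural Network Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether the state dimension $n$ must appear in the exponent of the cost of reachability for a Linear Time-Invariant (LTI) system with a Two-Level Lattice (TLL) Neural Network (NN) controller. Ferlez and Shoukry compute a tight bounding box in time roughly $N^{2n}$ or $\Lambda^n$, where $N$ counts the controller's local linear functions and $\Lambda$ is the reciprocal of the relative accuracy. We show that there is a third bound, whose exponent is free of $n$. If $\Lambda$ is measured in the Euclidean norm, then on the order of $N^{\lfloor\Lambda^2\rfloor}$ convex programs and controller evaluations suffice. This extends to many time steps, with an exponent that is independent of the horizon for contractive loops. We then show that all three exponents, $2n$, $n$ and $\Lambda^2$, are optimal up to additive constants under the Strong Exponential Time Hypothesis (SETH).

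## I. Introduction

The cost of verifying a NN controller depends on its architecture. Ferlez and Shoukry [1] argue for the TLL architecture on this basis, and give two ways to compute an $\epsilon$-tight bounding box of the one-step reachable set. The first enumerates about $N^{2n}$ affine regions. The second examines about $\Lambda^n$ hypercubes, where $\Lambda$ is the product of the input gain, the controller's Lipschitz constant and the radius of the initial set, divided by $\epsilon$. Both are polynomial only for fixed $n$.

Thus, three quantities govern the problem: $N$, $\Lambda$ and $n$. The first bound dispenses with $\Lambda$, and the second with $N$. *Is there a bound that dispenses with $n$?*

In this paper, we show that there is, and we determine the best exponent in each of the three bounds. Our results are as follows, for a controller with $m$ outputs.

*(i)* For bounded $\Lambda$, an $\epsilon$-bounding box is computable in time polynomial in the size of the TLL **and in $n$ and $m$**. Each face of the box needs $O((mN)^{\lfloor\Lambda^2\rfloor})$ convex programs and controller evaluations (Theorem 1).

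*(ii)* The same method bounds the true $T$-step reachable set under disturbances, without propagating boxes (Theorem 2).

*(iii)* Under SETH, the exponent in *(i)* is optimal up to an additive constant, so even the coefficient of $\Lambda^2$ cannot be lowered (Theorem 3). For general ReLU NNs, no exponent suffices unless P = NP (Proposition 1).

*(iv)* Under SETH, both exponents in [1] are optimal up to additive constants, on a single family of instances (Theorem 4). Hence no adaptive combination of the two methods has a substantially better worst case.

**Related work:** NN verification is NP-hard when $n$ is unbounded [4]. For general ReLU NNs, Froese et al. [5] show under the Exponential Time Hypothesis that the exponent must be $\Omega(n)$. For TLL NNs, the exponent $2n$ originates in [2]. FastBATLLNN [3] halves it for box constraints on the controller's *outputs*; by *(iv)*, this halving cannot extend to arbitrary closed loops. Zanotti [6] shows that a scalar function with $N$ affine components has $O(N^{n+1})$ pieces, and nearly matches this using the long monotone paths of Balogh et al. [7]. Our Lemma 3 adapts the recursive copying idea of [7].

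Covers of size $N^{O(\Lambda^2)}$ for $N$ linear functionals on a ball are classical; see Zhang [8]. Such covers have been used for non-convex optimization in [10], [11]. Our Lemma 1 is a projection version of the perceptron argument [9], arranged to respect the initial set and to lose no constant factor in the exponent. Theorem 3 uses the variable splitting of Pătraşcu and Williams [12]. The hitting-set gap behind it is known in much stronger form from Karthik, Laekhanukit and Manurangsi [13]; we prove directly the case that we need.

## II. Preliminaries

### A. Notation

We write $|x|$ for the Euclidean norm and $\|x\|$ for the max-norm. For a matrix, $\|B\|$ is the largest absolute row sum. All input data are rational. A subscript in $O_\lambda(\cdot)$ means that the constant depends only on $\lambda$.

### B. Two-Level Lattice Neural Networks

**Definition 1 (TLL NN [1], [2]).** A TLL NN $\mu:\mathbb R^n\to\mathbb R^m$ of size $(N,M)$ has components
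$$\mu_k(x)=\max_{1\le j\le M}\ \min_{i\in s_{k,j}}\ (w_{k,i}\cdot x+b_{k,i}).$$
The $N$ affine maps of each component are its **local linear functions**. The nonempty sets $s_{k,j}\subseteq\{1,\dots,N\}$ are its **selector sets**, which we assume are given as lists.

Since $\max$ and $\min$ are 1-Lipschitz in the max-norm,
$$\|\mu(x)-\mu(x')\|\le\max_{k,i}|w_{k,i}\cdot(x-x')|.\tag{1}$$
This is the only structural property of TLL NNs that our algorithms use.

### C. The Strong Exponential Time Hypothesis

SETH [14] asserts that for every $\delta>0$ there is an $\omega$ such that satisfiability of $\omega$-CNF formulas in $\nu$ variables cannot be decided in time $O(2^{(1-\delta)\nu})$.

## III. Problem Formulation

Consider the system $x_{t+1}=Ax_t+B\mu(x_t)$. Let $X$ be a nonempty compact polytope given by linear inequalities. Its one-step reachable set is $\{Ax+B\mu(x):x\in X\}$.

**Definition 2 ($\epsilon$-Bounding Box [1]).** An $\epsilon$-bounding box of a compact set is a coordinate-aligned box that contains the set, and each of whose $2n$ endpoints differs by less than $\epsilon$ from the corresponding extreme coordinate of the set.

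**Definition 3 (Resolution).** Let $X$ be supplied with an enclosing Euclidean ball of center $c$ and radius $R$, and let $L=\max_{k,i}|w_{k,i}|$. The **resolution** of the problem is
$$\Lambda=\|B\|\,L\,R/\epsilon .$$

Let $\Lambda_\infty$ be the same expression with the radius and Lipschitz bound taken in the max-norm. For the natural choices of enclosing ball, $\Lambda$ and $\Lambda_\infty$ are within a factor $\sqrt n$ of each other. For fixed $n$ and $m$, the two bounds of [1, Theorem 2 and Proposition 1] are $O(MN^{2n+3})$ and $O(\Lambda_\infty^n)$ Linear Programs (LPs), respectively.

By a **convex program** we mean either an LP or the computation of the point of a polytope nearest to $c$. Both are solvable in polynomial time with the dimension as part of the input [15].

## IV. Dimension-Free Reachability for TLL NN Controllers

Each face of a bounding box comes from maximizing a linear function plus a term that obeys an inequality like (1). We treat that problem first.

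**Lemma 1.** Fix $\lambda>0$, let $\kappa=\lfloor\lambda^2\rfloor$, and fix a rational $\eta>0$ with $\lambda/\sqrt{\kappa+1}\le1-3\eta$. Let $Y$ be a nonempty polytope within distance $R$ of $c$. Let $f(z)=a\cdot z+g(z)$, where
$$|g(z)-g(z')|\le\max_{1\le i\le J}|v_i\cdot(z-z')|\quad(z,z'\in Y)$$
for given vectors $v_i$ with $|v_i|R\le\lambda\epsilon$.

Then a point $y\in Y$ with $f(y)\ge\max_Yf-(1-\eta)\epsilon$ can be found with $O_\lambda(J^\kappa)$ convex programs and evaluations of $f$. Each program has at most $\kappa+1$ constraints besides those of $Y$.

*Proof.* Let $\mathcal H$ be the family of half-spaces
$$\{z:\ \pm v_i\cdot(z-c)\ge b\},\qquad b\in\eta\epsilon\,\mathbb Z,\quad |b|\le(\lambda+\eta)\epsilon .$$
It has $O_\lambda(J)$ members. The algorithm is as follows.

1. Compute $\alpha=\max_Y a\cdot z$.
2. For each level $h=\alpha-j\eta\epsilon$ with $0\le j\le\lceil2\lambda/\eta\rceil$, and each choice of at most $\kappa$ members of $\mathcal H$, intersect those members with $Y\cap\{a\cdot z\ge h\}$. If the result is nonempty, compute its point nearest to $c$.
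3. Return the computed point at which $f$ is largest.

The cost is as claimed, so it remains to prove correctness. Let $z^*$ maximize $f$. Since $g$ varies by at most $2\lambda\epsilon$ on $Y$, we have $a\cdot z^*\ge\alpha-2\lambda\epsilon$. Hence some level satisfies $h\le a\cdot z^*\le h+\eta\epsilon$.

Put $Y_0=Y\cap\{a\cdot z\ge h\}$. We construct nested polytopes $Y_j$ containing $z^*$, and let $y_j$ be the point of $Y_j$ nearest to $c$. Stop at $j$ if
$$\max_i|v_i\cdot(z^*-y_j)|\le(1-2\eta)\epsilon.\tag{2}$$
Otherwise, some $v=\pm v_i$ has $v\cdot(z^*-y_j)>(1-2\eta)\epsilon$. Round $v\cdot(z^*-c)$ down to a multiple $b$ of $\eta\epsilon$, and set $Y_{j+1}=Y_j\cap\{v\cdot(z-c)\ge b\}$. This half-space belongs to $\mathcal H$ and contains $z^*$. Moreover,
$$v\cdot(y_{j+1}-y_j)>(1-3\eta)\epsilon\ge |v|R/\sqrt{\kappa+1}.$$
Since $y_j$ is the projection of $c$ onto the convex set $Y_j$, which contains $y_{j+1}$,
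$$|y_{j+1}-c|^2\ge|y_j-c|^2+|y_{j+1}-y_j|^2>|y_j-c|^2+\frac{R^2}{\kappa+1}.$$

If this happened $\kappa+1$ times, then $y_{\kappa+1}\in Y$ would be farther than $R$ from $c$. So (2) holds for some $j\le\kappa$, and that $y_j$ is one of the computed points. Replacing $z^*$ by $y_j$ loses at most $\eta\epsilon$ in the linear term and $(1-2\eta)\epsilon$ in $g$. ∎

### A. One-Step Bounding Box Reachability

**Theorem 1.** Fix $\lambda>0$. For all $n$, $m$ and $A$, and every problem with $\Lambda\le\lambda$, an $\epsilon$-bounding box of the one-step reachable set is computable with
$$O_\lambda\big(n\,(mN)^{\lfloor\lambda^2\rfloor}\big)$$
convex programs and evaluations of the closed-loop map. In particular, it is computable in polynomial time.

*Proof.* Let $f$ be a coordinate of $Ax+B\mu(x)$, or its negative. By (1), Lemma 1 applies with the $mN$ vectors $\|B\|w_{k,i}$. If it returns $y$, then $f(y)+(1-\eta)\epsilon$ is an upper bound for $f$ on $X$, and it exceeds the attained value $f(y)$ by less than $\epsilon$. These $2n$ bounds define the box. ∎

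The points examined depend on neither the selector sets nor the biases. The proof also applies to any compact convex $X$ over which the convex programs can be solved. In particular, it covers ellipsoids, whose treatment is left as future work in [1].

### B. Multi-Step Bounding Box Reachability

Now consider
$$x_{t+1}=Ax_t+B\mu(x_t)+d_t,$$
where $z=(x_0,d_0,\dots,d_{T-1})$ ranges over a polytope $Y$ with an enclosing ball of radius $R$. Write $x_t(z)$ for the resulting state. Two gains take the places of $L$ and $\|B\|$.

First, choose any $m\times n$ matrix $K$, with rows $K_k$; the choice $K=0$ is allowed. Let $\Phi_tz$ be the state at time $t$ when $\mu(x)$ is replaced by $Kx$, and put
$$L_T=\max_{t<T,\,k,\,i}\big|\Phi_t^{\mathsf T}(w_{k,i}-K_k)\big|.$$

Second, let $\Gamma$ bound the incremental gain from the control input to the state. That is, for every $z\in Y$, adding a sequence $(e_t)$ to the controls changes $x_T$ by at most $\Gamma\max_t\|e_t\|$ in the max-norm.

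**Theorem 2.** Fix $\lambda>0$. If $\Gamma L_TR/\epsilon\le\lambda$, then an $\epsilon$-bounding box of $\{x_T(z):z\in Y\}$ is computable with $O_\lambda\big(n(mNT)^{\lfloor\lambda^2\rfloor}\big)$ convex programs and simulations.

*Proof.* Let $G(z)=x_T(z)-\Phi_Tz$. Given $z,z'\in Y$, put $\Delta=z-z'$ and $\xi_t=x_t(z)-\Phi_t\Delta$. Then $\xi_0=x_0'$, and
$$\xi_{t+1}=A\xi_t+B\big(\mu(\xi_t)+e_t\big)+d_t',\qquad e_t=\mu(\xi_t+\Phi_t\Delta)-\mu(\xi_t)-K\Phi_t\Delta .$$
The map $x\mapsto\mu(x)-Kx$ is a TLL NN with gradients $w_{k,i}-K_k$. Applying (1) to it bounds $\|e_t\|$, and therefore
$$\|G(z)-G(z')\|=\|\xi_T-x_T(z')\|\le\Gamma\max_{t<T,\,k,\,i}\big|(w_{k,i}-K_k)\cdot\Phi_t\Delta\big|.$$
Now argue as in Theorem 1, with the $mNT$ vectors $\Gamma\Phi_t^{\mathsf T}(w_{k,i}-K_k)$. ∎

For example, suppose that $x\mapsto Ax+B\mu(x)$ is a Euclidean contraction with rate $\rho<1$. Take $K$ to be the Jacobian of $\mu$ on any one of its affine regions. Then $A+BK$ has spectral norm at most $\rho$, so $L_T\le2L/\sqrt{1-\rho^2}$. We may also take $\Gamma=\max_{\|e\|\le1}|Be|/(1-\rho)$. Thus the exponent does not depend on $T$.

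## V. Lower Bounds in Unbounded Dimension

An evaluation of $\mu$ takes time linear in $N$, so the total exponent of $N$ in Theorem 1 is at most $\lfloor\lambda^2\rfloor+1$. The next theorem shows that this is within one of optimal whenever $\lambda^2>2$ is not an integer.

**Theorem 3.** Assume SETH. Fix an integer $\kappa\ge2$ and reals $\lambda>\sqrt\kappa$ and $\delta,C>0$. Then no algorithm computes one-step $\epsilon$-bounding boxes for all problems with $\Lambda\le\lambda$ in time
$$O\big(N^{\kappa-\delta}(nM)^C\big).$$
This holds even when $m=1$, $A=0$ and $X=[-1,1]^n$.

*Proof.* We may assume $\delta\le1$. Choose a rational $\gamma\in(0,1)$ with $\sqrt\kappa/(1-\gamma)\le\lambda$, and put $H=\lceil2/\gamma^2\rceil$. Take an $\omega$-CNF formula in $\nu$ variables, padded so that $\kappa$ divides $\nu$. Split the variables into $\kappa$ equal groups.

*Local linear functions.* Let $q$ be the least power of two with $q\ge2\nu/\gamma^2$. Regard an assignment $\alpha$ to one group as the coefficient list of a polynomial $p_\alpha$ over $\mathbb F_q$, and define
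$$c_\alpha=\big((-1)^{\operatorname{Tr}(z\,p_\alpha(y))}\big)_{y,z\in\mathbb F_q}\in\{\pm1\}^{q^2}.$$
Here $\operatorname{Tr}$ is the trace to $\mathbb F_2$. Summing over $z$ shows that $c_\alpha\cdot c_\beta$ equals $q$ times the number of $y$ with $p_\alpha(y)=p_\beta(y)$. For $\alpha\ne\beta$, this is at most $q\nu\le q^2\gamma^2/2$.

Let $n=\kappa q^2$, and write $x=(x^1,\dots,x^\kappa)$ in blocks of length $q^2$. For each group $g$ and each assignment $\alpha$ to it, put
$$\ell_{g,\alpha}(x)=c_\alpha\cdot x^g/q^2.$$
There are $N=\kappa2^{\nu/\kappa}$ such functions.

For $x\in X$, define the lists $\mathcal L_g=\{\alpha:\ell_{g,\alpha}(x)>\gamma\}$. If a list has $h\ge1$ members, then summing over it and applying Cauchy–Schwarz gives $h^2\gamma^2<h+h^2\gamma^2/2$. So every list has at most $H$ members.

*Selector sets.* A **refutation** consists of a set $V$ of at most $\omega H^\kappa$ variables and, for each $g$, a possibly empty set $P_g$ of assignments to the variables of $V$ in group $g$. We require every member of $P_1\times\dots\times P_\kappa$ to falsify some clause whose variables all lie in $V$. To each refutation associate the set
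$$s=\{(g,\alpha):\ \alpha|_V\notin P_g\}.$$
There are $M=\nu^{O(1)}$ refutations, and they can be listed in time $\nu^{O(1)}$. If some $s$ is empty, then every assignment to $V$ falsifies a clause, and we report that the formula is unsatisfiable.

Otherwise, let $\mu=\max_s\min_{(g,\alpha)\in s}(-\ell_{g,\alpha})$ and $B=(-1,0,\dots,0)^{\mathsf T}$. The first coordinate of the next state is
$$F(x)=\min_s\ \max_{(g,\alpha)\in s}\ \ell_{g,\alpha}(x).$$

*Satisfiable formulas.* Let $(\alpha_1,\dots,\alpha_\kappa)$ be a satisfying assignment. Its restriction cannot lie in the product $P_1\times\dots\times P_\kappa$ of any refutation. So every $s$ contains some $(g,\alpha_g)$. At $x=(c_{\alpha_1},\dots,c_{\alpha_\kappa})\in X$ we therefore have $F(x)\ge1$.

*Unsatisfiable formulas.* Fix $x\in X$. For each of the at most $H^\kappa$ members of $\mathcal L_1\times\dots\times\mathcal L_\kappa$, choose a clause that it falsifies. Let $V$ be the set of variables in the chosen clauses, and let $P_g=\{\alpha|_V:\alpha\in\mathcal L_g\}$. This is a refutation, and its set $s$ contains no member of any list. Hence $F(x)\le\gamma$.

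*Conclusion.* Take $\epsilon=1-\gamma$. The first upper endpoint of an $\epsilon$-bounding box is at least $1$ exactly when the formula is satisfiable. Also $R=q\sqrt\kappa$, $L=1/q$ and $\|B\|=1$, so $\Lambda\le\lambda$. The instance is built in time $N\nu^{O(1)}$. The supposed algorithm would thus decide satisfiability in time $2^{(1-\delta/\kappa)\nu}\nu^{O(1)}$ for every $\omega$, contradicting SETH. ∎

These instances have $\Lambda_\infty=1/(1-\gamma)$, however large $\kappa$ is. Thus the Euclidean norm in Theorem 1 is essential: under SETH, no bound $\Lambda_\infty\le\lambda$ with $\lambda>1$ permits a polynomial-time algorithm.

The TLL architecture is essential too, as a standard encoding of Max-Cut shows.

**Proposition 1.** Consider ReLU NNs with one hidden layer and one output. Define $\Lambda$ by taking $L$ to be the product of the spectral norms of the two weight matrices. There is a constant $\lambda$ for which computing an $\epsilon$-bounding box with $\Lambda\le\lambda$ is NP-hard.

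*Proof.* Given a cubic graph on $n$ vertices, let $\mu(x)=\sum_{ij\in E}|x_i-x_j|$, using two ReLUs per edge. Take $X=[-1,1]^n$, $A=0$ and $B=(1,0,\dots,0)^{\mathsf T}$. The two spectral norms are at most $\sqrt{12}$ and $\sqrt{3n}$, so $LR\le6n$.

By convexity, $\max_X\mu$ is twice the maximum cut, and hence at least $3n/2$. So $\epsilon=6n/\lambda$ determines the maximum cut to relative error $4/\lambda$. For a small enough constant relative error, this is NP-hard on cubic graphs [16]. ∎

## VI. Lower Bounds in Fixed Dimension

We now turn to the two bounds of [1]. To force the exponent $2n$, a controller must read about $2\log_2N$ bits from each coordinate of the state. We will show that a constant number of outputs, combined through $B$, can store an arbitrary table of nearly $N^2$ bits. We first record the one-dimensional case of the lattice representation [17].

**Lemma 2.** Let $f:\mathbb R\to\mathbb R$ be continuous and piecewise affine, with $M$ pieces that lie on $N$ lines of $O(1)$ distinct slopes. Then $f$ is a TLL NN of size $(N,M)$ with selector sets of size $O(1)$. These sets can be found with $O(M\log(2M))$ operations.

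*Proof.* For each piece, select from each slope the lowest line that is at least $f$ on that piece, if there is one. This takes a binary search per slope. The minimum of the selected lines equals $f$ on the piece. It suffices to show that this minimum is at most $f(x)$ at every other $x$. By symmetry, let $x$ be greater than the piece's right endpoint $b$.

We need one of the $N$ lines that is at least $f$ on the piece and at most $f$ at $x$. If the piece's own line fails, then the chord $\chi$ through $(b,f(b))$ and $(x,f(x))$ has smaller slope, so $\chi\ge f$ on the piece.

Some piece meets $\chi$ over $[b,x]$ with slope at most that of $\chi$. Indeed, either the piece just after $b$ does, or $f$ starts above $\chi$ and we take the piece on which it first returns. The line of that piece is at least $\chi$ to the left of $b$ and at most $\chi$ at $x$, as required. ∎

**Definition 4 (Marker).** A **marker** for $G\subset\mathbb R$ is a function $\psi:\mathbb R\to[0,1]$ that equals $1$ on $G$ and vanishes at all points at distance at least $2$ from $G$.

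**Lemma 3.** Fix $\eta>0$. Let $S\ge2$ be an integer, and let $G$ be any set of multiples of $4$ in $[0,S]$. Then $G$ has a marker that is a signed sum of $O_\eta(1)$ scalar TLL NNs, each with
$$N=O_\eta(S^{(1+\eta)/2}),\qquad M=O_\eta(S),\qquad L=O_\eta(S^\eta).$$
Their coefficients lie in $\mathbb Q(\sqrt2)$, and they are computable in time $S(\log S)^{O(1)}$.

*Proof.* All constants in this proof may depend on $\eta$.

*A lattice.* Let $\mathbb L=\{(a+b\sqrt2,\ a-b\sqrt2):a,b\in\mathbb Z\}$. The determinant of any two of its vectors lies in $2\sqrt2\,\mathbb Z$.

Moreover, every axis-parallel rectangle of area at least $54$ contains a point of $\mathbb L$. To see this, note that $\operatorname{diag}(3+2\sqrt2,\,3-2\sqrt2)$ preserves both $\mathbb L$ and area. Some integer power of it gives the rectangle an aspect ratio below $6$, so that both sides are at least $3$. The rectangle then contains a translate of the fundamental parallelogram spanned by $(1,1)$ and $(\sqrt2,-\sqrt2)$. This argument also finds the point efficiently.

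*Scales.* Choose $h$ with $H_h=\sum_{j=1}^h1/j\ge1/\eta$. For $1\le i\le h$, put
$$q_i=\big\lceil S^{1/(2H_h(h-i+1))}\big\rceil\ge2,\qquad D_0=1,\qquad D_i=q_i^2D_{i-1}.$$
Then
$$S\le D_h=O(S),\qquad q_i^{\,h-i+1}=O(S^{\eta/2}).\tag{3}$$

*Pads.* A **pad** is a translate of the graph of $y=x$ over $[-1,2]$. Its **core** is the corresponding translate of the interval $[0,1]$. To **raise** a pad is to add to it the corresponding translate of
$$\beta(x)=\max\{0,\ \min\{1,\ 1+(2+2\sqrt2)x,\ 3-2x\}\}.$$
The function $\beta$ equals $1$ on $[0,1]$ and vanishes outside $(-\frac12,\frac32)$. A raised pad lies on four lines, with slopes $1$, $3+2\sqrt2$ and $-1$. These are parallel to the lattice vectors $(1,1)$, $(2-\sqrt2,2+\sqrt2)$ and $(\sqrt2,-\sqrt2)$.

*Tracks.* At level $i$ we construct $9^i$ **tracks**. Each is the graph of a continuous piecewise-affine function on an interval, and begins and ends with a pad. We maintain two properties:

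- all pads lie in $[-D_i,2D_i]\times[-3D_i,3D_i]$;
- the cores of all the tracks together cover $[0,D_i]$.

Level $0$ is the untranslated pad. To construct level $i$, write $q=q_i$ and $D=D_{i-1}$. For $z=0,\dots,2q^2$, choose
$$t_z\in\tfrac{qD}{11}\,\mathbb L\ \cap\ \big([(z-1)D/2,\ zD/2]\times[0,q^2D]\big).$$
This is possible because $11^2/2\ge54$.

For each old track and each residue modulo $9$, take the translates of that track by those $t_z$ whose index has that residue. Between the end of one translate and the start of the next, the horizontal gap is at least $4D-3D=D$. The vertical gap is at most $(q^2+6)D\le3q^2D$.

Choose lattice vectors $e^\pm$ in the rectangles $[1/q,2/q]\times(\pm[54q,108q])$. Their slopes have opposite signs and magnitudes between $27q^2$ and $108q^2$. So each gap can be bridged, moving rightward, by one segment parallel to $e^+$ and one parallel to $e^-$. The result is a new track.

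The bound on the pads is preserved because $q^2\ge4$. The abscissas of the $t_z$ begin at or below $0$, advance by at most $D$, and end at or above $D_i-D/2$. So the translated cores cover $[0,D_i]$.

*Counting lines.* Consider a family of lines parallel to a nonzero $e\in\mathbb L$. Translating it by all the vectors $t_z$ of level $j$ multiplies its size by at most the number of values of $\det(e,t_z)$. These values are multiples of $2\sqrt2\,q_jD_{j-1}/11$ and have magnitude $O(|e|q_j^2D_{j-1})$. So there are $O(|e|q_j)$ of them.

Hence the pads of a final track, raised or not, lie on $O(\prod_jq_j)=O(\sqrt S)$ lines. The bridges created at level $i$ begin on $O(q_i^2)$ lines with $|e^\pm|=O(q_i)$. By (3), their copies lie on
$$O\Big(q_i^2\prod_{j>i}(q_iq_j)\Big)=O\Big(q_i^{\,h-i+1}\prod_{j\ge i}q_j\Big)=O(S^{(1+\eta)/2})$$
lines. A final track has $O(\prod_jq_j^2)=O(S)$ pieces. It has at most $2h+3$ slopes, each of magnitude $O(\max_iq_i^2)=O(S^\eta)$.

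*The marker.* Extend the end segments of the final tracks to obtain functions $u_1,\dots,u_{9^h}$ on $\mathbb R$. For each point of $G$, raise exactly one pad whose core contains it. Call the resulting functions $u_j'$.

Each added bump is supported within distance $3/2$ of its point, so the bumps have disjoint supports. Thus $\sum_j(u_j'-u_j)$ is a marker for $G$. Lemma 2 converts each $u_j$ and $u_j'$ to a TLL NN. Since there are $O(1)$ levels, all coordinates have $O(\log S)$ bits, and the time bound follows. ∎

**Theorem 4.** Assume SETH, and fix $n\ge2$ and $\delta>0$. There is an $m$ such that no algorithm computes one-step $\epsilon$-bounding boxes for $n$ states and $m$ inputs in time
$$O\big(\max\{N^2,M,\Lambda\}^{\,n-\delta}\big).$$
This holds even when $A=0$, $X$ is a hypercube and all coefficients have logarithmic bit length.

*Proof.* We may assume $\delta\le1$. Choose $\eta\in(0,\frac14)$ with $(1+\eta)^2(n-\delta)\le n-\delta/2$. By SETH, choose $\omega$ such that $\omega$-CNF satisfiability cannot be decided in time $O(2^{(1-\delta/(2n))\nu})$. Fix an integer $r\ge\omega/\eta$.

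*Encoding assignments.* Split the $\nu$ variables into $nr$ blocks $(a,b)$, with $a\le n$ and $b\le r$, each of size at most $\lceil\nu/(nr)\rceil$. Put $Q=2^{\lceil\nu/(nr)\rceil}$. By Bertrand's postulate, there are distinct primes $p_{a,b}\in[Q,2^{nr}Q]$.

An integer point $x$ encodes an assignment: block $(a,b)$ receives the low-order bits of $x_a\bmod p_{a,b}$. Put
$$P=\max_a\prod_bp_{a,b},\qquad \Pi=(2^{nr}Q)^\omega,\qquad S=4n\Pi P.$$
Then $P=O(2^{\nu/n})$ and $S=O(P^{1+\eta})$. By the Chinese Remainder Theorem, every assignment is encoded by an integer point of $X=[0,P]^n$.

*Tests.* A test is a marker from Lemma 3 composed with a linear form. We use two kinds.

- For each coordinate $a$, apply a marker for the multiples of $4n\Pi$ in $[0,S]$ to $4n\Pi x_a$.
- For each set $U$ of $\omega$ blocks, choose $\xi\in\{0,\dots,\Pi-1\}^n$ that is congruent to the $a$-th unit vector modulo $p_{a,b}$ for every $(a,b)\in U$. For integer $x$, the number $\xi\cdot x$ then determines the assignment to these blocks. Call an integer $z\in[0,S/4]$ *good* if the assignment given by its residues satisfies every clause whose variables lie in the blocks of $U$. Apply a marker for $\{4z:z\text{ good}\}$ to $4\xi\cdot x$.

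Let $F$ be the sum of these $\tau=n+\binom{nr}{\omega}$ tests. If the formula is satisfiable, then $F=\tau$ at a point encoding a satisfying assignment.

Conversely, suppose that $F(x)>\tau-1$, so that every test is positive. The tests of the first kind give an integer point $\hat x$ with $\|x-\hat x\|<1/(2n\Pi)$. Hence $|4\xi\cdot x-4\xi\cdot\hat x|<2$ for each $U$. The test for $U$ gives a good $z$ with $|4\xi\cdot x-4z|<2$. Therefore $z=\xi\cdot\hat x$. Every clause lies in some $U$, so $\hat x$ encodes a satisfying assignment.

*The system.* Take all the scalar TLL NNs that occur in the tests as the outputs of $\mu$. Their number $m$ depends only on $n$ and $\delta$. Put their signs in the first row of $B$, and make the other rows zero.

Round the coefficients to rationals of $O(\log S)$ bits, so that each local linear function changes by at most $1/(8m)$ on $X$. Then $F$ changes by at most $1/8$. Equalize the sizes of the outputs by adding unused constant functions and repeating selector sets. With $\epsilon=1/2$, the first upper endpoint of an $\epsilon$-bounding box is at least $\tau-1/8$ if the formula is satisfiable, and less than $\tau-3/8$ otherwise.

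Here $R=O(P)$ and $L=O(\Pi S^\eta)$. Thus $N^2$, $M$ and $\Lambda$ are all $O(S^{1+\eta})=O(P^{(1+\eta)^2})$. The instance is built in time $S\nu^{O(1)}=O(P^{3/2})$. The supposed algorithm would therefore decide satisfiability in time $O(P^{n-\delta/2})=O(2^{(1-\delta/(2n))\nu})$, contrary to the choice of $\omega$. ∎

In particular, a running time $O(MN^e)$ that holds for every fixed $m$ requires $e\ge2n-2$. More generally, a running time $O(N^{2a}\Lambda^bM^c)$ with $a,b,c\ge0$ requires $a+b+c\ge n$. This applies to every algorithm, including adaptive ones such as L-TLLBox [1].

The constant $m$ in Theorem 4 is large, and it must grow with $n$. Indeed, fix one local linear function for each output. The set on which these functions are active is a union of faces of an arrangement of fewer than $mN$ hyperplanes. So $O(N^{n+m})$ regions suffice for fixed $n$ and $m$; for $m=1$, this is the argument of [6].

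## VII. Conclusions

We showed that bounding-box reachability with a TLL NN controller takes polynomial time in every state dimension once the Euclidean resolution is bounded. This fails for general ReLU controllers unless P = NP. Together with [1], it gives three bounds, $N^{2n}$, $\Lambda^n$ and $N^{\Lambda^2}$, each with an exponent that is optimal up to an additive constant under SETH.

These are worst-case results, and we have not evaluated the new algorithm experimentally. Two questions remain: whether the evaluations in Theorem 1 can be batched to close the gap of one with Theorem 3, and what the optimal exponent of $N$ is when $m$ is comparable to $n$.

## References

[1] J. Ferlez and Y. Shoukry. Polynomial-time reachability for LTI systems with two-level lattice neural network controllers. arXiv:2209.09400, 2022.

[2] J. Ferlez and Y. Shoukry. Bounding the complexity of formally verifying neural networks: A geometric approach. arXiv:2012.11761, 2020.

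[3] J. Ferlez, H. Khedr and Y. Shoukry. Fast BATLLNN: Fast box analysis of two-level lattice neural networks. arXiv:2111.09293, 2021.

[4] G. Katz, C. Barrett, D. Dill, K. Julian and M. Kochenderfer. Reluplex: An efficient SMT solver for verifying deep neural networks. *CAV*, 2017.

[5] V. Froese, M. Grillo, C. Hertrich and M. Stargalla. Parameterized hardness of zonotope containment and neural network verification. arXiv:2509.22849, version of September 2026.

[6] L. Zanotti. Bounds on the number of pieces in continuous piecewise affine functions. arXiv:2503.09525, 2025.

[7] J. Balogh, O. Regev, C. Smyth, W. Steiger and M. Szegedy. Long monotone paths in line arrangements. *Discrete Comput. Geom.* 32:167–176, 2004.

[8] T. Zhang. Covering number bounds of certain regularized linear function classes. *J. Mach. Learn. Res.* 2, 2002.

[9] A. Novikoff. On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*, 1962.

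[10] S. Barman. Approximating Nash equilibria and dense bipartite subgraphs via an approximate version of Carathéodory's theorem. *STOC*, 2015.

[11] F. Brandão and A. Harrow. Estimating operator norms using covering nets. arXiv:1509.05065, 2015.

[12] M. Pătraşcu and R. Williams. On the possibility of faster SAT algorithms. *SODA*, 2010.

[13] Karthik C. S., B. Laekhanukit and P. Manurangsi. On the parameterized complexity of approximating dominating set. *J. ACM* 66, 2019.

[14] R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. *J. Comput. Syst. Sci.* 62, 2001.

[15] M. Kozlov, S. Tarasov and L. Khachiyan. The polynomial solvability of convex quadratic programming. *USSR Comput. Math. Math. Phys.* 20, 1980.

[16] P. Alimonti and V. Kann. Some APX-completeness results for cubic graphs. *Theoret. Comput. Sci.* 237, 2000.

[17] J. M. Tarela and M. V. Martínez. Region configurations for realizability of lattice piecewise-linear models. *Math. Comput. Modelling* 30, 1999.
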